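# On Universal Behavior Policies for Emphatic Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emphatic temporal-difference learning, ETD($\lambda$), converges under off-policy training, but its traces can have infinite variance. Yu (2015) observed that it seems difficult to choose a behavior policy that prevents this without knowing the model. We show that one history-dependent behavior policy prevents it in all problems on a given finite state-action space. This policy follows any prescribed stationary policy at all but an arbitrarily small fraction of the time steps. Under it, the unmodified traces have bounded moments of every order for every model, discount function and terminating target policy. With probability one, ETD($\lambda$) with stepsizes $t^{-c}$, $0<c<1$, then converges at rate $t^{-c/2+o(1)}$ for all targets simultaneously. We also determine the optimal growth of the moments in the horizon $H$ for every class of two or more targets. For a class of dimension $D$, the best growth exponent of the second moment is $2+D/2$ if the behavior is tuned to $H$, and $3+D/2$ if one behavior must serve all horizons. No behavior policy with finite memory can serve all horizons.

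## 1. Introduction

A principal aim of off-policy learning is to obtain many predictions, about different *target* policies and different time scales, from one stream of experience generated by a *behavior* policy (Sutton et al., 2011). We study this aim for finite Markov decision processes (MDPs) with linear function approximation.

The ETD($\lambda$) algorithm of Sutton, Mahmood and White (2016) was designed for this setting. Yu (2015) proved that it converges almost surely for stepsizes of order $1/t$. Its traces, however, are sums of products of importance sampling ratios, and their variances can grow without bound. Yu (2015, Remarks 2.2 and A.1) identifies this as a main obstacle. Those remarks add that excluding it through the choice of behavior appears difficult when the model is unknown and some states are undiscounted.

Later work on emphatic methods has mostly taken a stationary behavior policy as given. Some of it gives further asymptotic results (Yu, 2016; Liu et al., 2025b). Other work changes the algorithm. Faster decay or truncation of the trace moves the solution (Hallak et al., 2016; Zhang and Whiteson, 2022). Periodic restarting preserves the solution, with a guaranteed rate that deteriorates as the policies move apart (Guan et al., 2022). Keeping the behavior close to one target also helps, but gives up the purpose of off-policy learning (Yu et al., 2018).

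In this paper we leave the algorithm unchanged and determine what the choice of behavior can achieve. We prove the following (Theorems 2.1–2.3).

1. There is one behavior policy, chosen without reference to the model, the target or the discounting, under which all moments of all traces are bounded in time. It can be obtained by rarely interrupting any given stationary policy.
2. Under this policy, ETD($\lambda$) and its least-squares version converge at essentially the usual on-policy rates, for the whole continuum of targets on one trajectory.
3. Serving all horizons has an exact price. For every class of two or more targets, it raises the optimal growth exponent of the $p$-th moment by $(p-1)^2$. It also requires infinite memory.

A simple case suggests the construction. Suppose there are $m$ targets $\pi^j$ with follow-on traces $F_t^j$, unit interest and a known discount $\gamma<1$. If the agent acts according to $\sum_jF^j_t\pi^j/\sum_jF^j_t$, then $\sum_jF^j_{t+1}=\gamma\sum_jF^j_t+m$, so all the traces are bounded. The normalized traces here are the posterior probabilities of a hidden policy that is redrawn at geometric times. We replace these times by heavy-tailed ones, and we bound the traces by applying Jensen's inequality to the posterior distribution of the last redrawing time.

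The closest earlier work is by Peshkin and Mukherjee (2001). For episodes of known length, they proposed sampling from the minimax log-loss forecaster of a policy class. The term $D/2$ in our exponents is the redundancy exponent familiar from that theory (Rissanen, 1984). Behavior design for one or finitely many specified evaluation tasks is studied by Hanna et al. (2017), Jain et al. (2024) and Liu et al. (2025a). Our problem differs in that the ratios must be controlled over windows of all lengths and all starting times on one infinite trajectory. Known worst-case regret bounds that are sublinear in the length of a window grow with its position in time (see Adamskiy et al., 2016), so they do not suffice.

Several ingredients are borrowed. Forecasting with hidden restarts is due to Willems (1996) and Herbster and Warmuth (1998), and our filter is that of Adams and MacKay (2007). Dividing by the density of a mixture is the balance heuristic of Veach and Guibas (1995). Dabney et al. (2021) use heavy-tailed durations for exploration.

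Section 2 describes the problem, the behavior policies and the results. Section 3 proves the upper bounds on the traces, and Section 4 the lower bounds. Section 5 proves convergence. Technical details are in Appendices A and B.

## 2. Emphatic TD Algorithms and Universal Behavior Policies

### 2.1 A Parallel Policy Evaluation Problem

The state space is $\mathcal S=\{1,\dots,N\}$, and the action set $\mathcal A$ is finite. A *model* consists of an initial state, transition probabilities $P(s'\mid s,a)$, and a reward distribution for each transition. Let $\Pi_{\rm all}$ be the set of all stationary randomized policies, and let $\Pi\subset\Pi_{\rm all}$ be a nonempty class of targets. For a policy $\pi$, write $P_\pi$ for its transition matrix and $r_\pi$ for its expected one-step rewards.

Discounting is specified by $\gamma:\mathcal S\to[0,1]$, with $\Gamma=\operatorname{diag}(\gamma)$. We call $\pi$ *terminating* if $I-P_\pi\Gamma$ is invertible. Equivalently, the spectral radius $\operatorname{spr}(P_\pi\Gamma)$ is less than $1$.

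Let $\mathcal F_t$ be generated by $S_0,A_0,R_0,\dots,S_t$ and by any internal variables that the behavior has disclosed. A *behavior policy* $\mu$ specifies the conditional law $\mu_t$ of $A_t$ given $\mathcal F_t$. We always require $\mu_t(a)>0$ whenever $\pi(a\mid S_t)>0$ for some $\pi\in\Pi$. For a target $\pi$ and $u\le t$, put
$$\rho_t=\frac{\pi(A_t\mid S_t)}{\mu_t(A_t)},\qquad \rho_{u,t}=\rho_u\cdots\rho_{t-1},\qquad \gamma_t=\gamma(S_t),\qquad\gamma_{u,t}=\gamma_{u+1}\cdots\gamma_t .$$
Empty products equal $1$. Successive conditioning gives, for $f\ge0$,
$$\mathbb E\big[\rho_{u,t}\,f(S_u,A_u,\dots,S_t)\mid\mathcal F_u\big]=\mathbb E^\pi_{S_u}\big[f(S_0,A_0,\dots,S_{t-u})\big], \tag{2.1}$$
where $\mathbb E_s^\pi$ refers to following $\pi$ from state $s$.

We measure the size of a class in the Hellinger-type metric
$$\operatorname{dist}(\pi,\pi')=\max_{s,a}\big|\sqrt{\pi(a\mid s)}-\sqrt{\pi'(a\mid s)}\big| .$$
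Let $\operatorname{pack}(\Pi,\delta)$ be the largest number of policies in $\Pi$ at mutual distances at least $\delta$. The *dimension* of $\Pi$ is
$$D=\limsup_{\delta\downarrow0}\frac{\log\operatorname{pack}(\Pi,\delta)}{\log(1/\delta)} .$$
Finite classes have $D=0$, and $\Pi_{\rm all}$ has $D=N(|\mathcal A|-1)$.

### 2.2 Algorithms

The algorithms use features $\phi(s)\in\mathbb R^n$, which form the rows of a matrix $\Phi$ of full column rank. They also use an interest function $i:\mathcal S\to\mathbb R_+$ and a function $\lambda:\mathcal S\to[0,1]$. Write $\lambda_t=\lambda(S_t)$ and $\Lambda=\operatorname{diag}(\lambda)$. Starting from $F_{-1}=0$ and $e_{-1}=0$, the traces are
$$F_t=\gamma_t\rho_{t-1}F_{t-1}+i(S_t),\qquad e_t=\lambda_t\gamma_t\rho_{t-1}e_{t-1}+\big(\lambda_ti(S_t)+(1-\lambda_t)F_t\big)\phi(S_t). \tag{2.2}$$
Define the $n\times(n+1)$ matrix
$$Y_t=(G_t,\ g_t)=e_t\,\rho_t\,\big(\gamma_{t+1}\phi(S_{t+1})^\top-\phi(S_t)^\top,\ R_t\big).$$
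ETD($\lambda$) is the iteration
$$\theta_{t+1}=\theta_t+\alpha_t(G_t\theta_t+g_t). \tag{2.3}$$
Its least-squares version, ELSTD($\lambda$), forms $(C_t,b_t)=t^{-1}\sum_{k<t}Y_k$ and solves $C_t\theta+b_t=0$.

Suppose the behavior has limiting state frequencies $d(s)>0$, and put $d_i(s)=d(s)i(s)$. Both algorithms then aim at the equation $C_\pi\theta+b_\pi=0$, where
$$(C_\pi,\ b_\pi)=\Phi^\top\operatorname{diag}(\bar m)\,(I-P_\pi\Gamma\Lambda)^{-1}\big((P_\pi\Gamma-I)\Phi,\ r_\pi\big),\qquad \bar m^\top=d_i^\top(I-P_\pi\Gamma)^{-1}(I-P_\pi\Gamma\Lambda). \tag{2.4}$$
For terminating $\pi$, the matrix $C_\pi$ is negative definite whenever it is nonsingular (Yu, 2015, Prop. C.2). That result allows any nonnegative interest, so a change of the positive vector $d$ can be absorbed into $i$. In the nonsingular case we put $\theta^*_\pi=-C_\pi^{-1}b_\pi$, and we let $\zeta_\pi>0$ be the largest number with $x^\top C_\pi x\le-\zeta_\pi\|x\|^2$ for all $x$.

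Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_p$ is the $L^p$ norm. The letter $K$ denotes constants that do not depend on time.

### 2.3 Behavior Policies with Hidden Restarts

Let $\nu$ be a probability distribution on $\Pi_{\rm all}$. Let $\ell\ge1$ be a random integer whose survival function $\sigma_k=\mathbf P(\ell>k)$ is strictly decreasing, and let $\eta_k=1-\sigma_{k+1}/\sigma_k$ be its hazard rate.

Time is divided into *epochs*, the first starting at time $0$. At the start of each epoch the agent independently draws a policy from $\nu$ and a length distributed as $\ell$. It follows that policy for that many steps. **Neither draw is disclosed.** Thus $\mu_t$ is the law of $A_t$ given only the observed history. It can be computed without the model, by (3.1) below.

We choose $\nu$ as follows. Fix any stationary policy $\pi^o$ and any $\varepsilon\in(0,1)$, and give mass $1-\varepsilon$ to $\pi^o$. For each $j\ge0$, take a $2^{-j}$-separated subset of $\Pi$ of maximum size. Replace each of its members $\kappa$ by the smoothed policy
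$$\tilde\kappa(a\mid s)\propto\big(\sqrt{\kappa(a\mid s)}+2^{-j}\big)^2,$$
and spread mass $\varepsilon/((j+1)(j+2))$ evenly over these smoothed policies. At each time, the agent is following $\pi^o$ with probability at least $1-\varepsilon$.

Two choices of epoch length will be important:

- $\mu^*$ is the behavior obtained from $\Pi=\Pi_{\rm all}$ and $\sigma_k=e^{-\sqrt k}$.
- $\mu^{(q)}$, for $q>1$, is the behavior obtained from a given class $\Pi$ and $\sigma_k=(k+1)^{-q}\log^{-2}(k+e)$.

### 2.4 Main Results

The policy $\mu^*$ depends only on $\mathcal S,\mathcal A,\pi^o$ and $\varepsilon$. In particular, $\pi^o$ need not cover the targets.

**Theorem 2.1 (Bounded moments for all targets).** *Under $\mu^*$, for every model, all functions $\gamma,\lambda,i,\phi$, every terminating policy $\pi$ and every $p\ge1$,*
$$\sup_{t\ge0}\mathbb E\big[\|(e_t,F_t)\|^p\big]<\infty .$$

**Assumption 2.1 (Conditions for convergence).** The policy $\pi^o$ induces an irreducible Markov chain, and the rewards have finite moments of all orders.

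Under this assumption $\mu^*$ has positive limiting state frequencies $d$, which tend to those of $\pi^o$ as $\varepsilon\to0$ (Lemma 5.1). We use this $d$ in (2.4).

**Theorem 2.2 (Simultaneous convergence).** *Let Assumption 2.1 hold, let the behavior be $\mu^*$, and fix $\gamma,\lambda,i,\phi$.*

*(i) For every compact set $\Pi_0$ of terminating policies and every $p\ge2$,*
$$\Big\|\sup_{\pi\in\Pi_0}\big\|(C_t,b_t)-(C_\pi,b_\pi)\big\|\Big\|_p=O(t^{-1/2}).$$

*(ii) There is a single event of probability one on which the following holds. Let $\pi$ be any terminating policy with $C_\pi$ nonsingular. Let $\alpha_t=a(t+1)^{-c}$ with $a>0$, where either $0<c<1$, or $c=1$ and $a\zeta_\pi>1/2$. Then, for every $\theta_0$ and every $\delta>0$, the iterates (2.3) satisfy*
$$\|\theta_t-\theta^*_\pi\|=O(t^{-c/2+\delta}).$$

Since the exceptional set does not depend on $\pi$, the target may be chosen after the data are seen.

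To study how small the moments can be, take $i\equiv1$ and a constant discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and
$$V_p(\mu,\gamma)=\sup_{\text{models}}\ \sup_{\pi\in\Pi}\ \sup_{t\ge0}\ \mathbb E[F_t^p].$$
For a single target learned on-policy, this equals $H^p$. We call $\mu$ *$q$-universal* for $\Pi$ if $V_q(\mu,\gamma)<\infty$ for every $\gamma<1$.

We say that $\mu$ has *finite memory* if its actions are produced by a time-invariant randomized controller with finitely many internal states, which may or may not be disclosed. Stationary policies are a special case.

**Theorem 2.3 (Optimal growth of the moments).** *Let $\Pi$ contain at least two policies and have dimension $D$. Let $1<p\le q<\infty$.*

*(i) If the behavior may depend on $\gamma$, the optimal exponent is*
$$\limsup_{\gamma\uparrow1}\frac{\log\inf_\mu V_p(\mu,\gamma)}{\log H}=p+(p-1)\frac D2 .$$

*(ii) Every $q$-universal behavior satisfies*
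$$\limsup_{\gamma\uparrow1}\frac{\log V_p(\mu,\gamma)}{\log H}\ \ge\ p+(p-1)\frac D2+(p-1)(q-1).$$
*The behavior $\mu^{(q)}$ is $q$-universal and attains equality.*

*(iii) No behavior with finite memory is $q$-universal.*

The quantity $V_p$ is nondecreasing in $\gamma$, so a behavior with a finite exponent is $p$-universal. The case $q=p$ therefore gives the best exponent among all behaviors that do not depend on $\gamma$. It exceeds the exponent in (i) by $(p-1)^2$. All the lower bounds use one fixed model, so knowledge of the model would not improve the exponents.

**Remark 2.1 (On scope and constants).** The upper bounds require control over a fraction $\varepsilon$ of the behavior. They do not apply to data already collected by a stationary policy. By Theorem 2.3(ii), a behavior with all moments finite, such as $\mu^*$, must have a second moment that grows faster than any power of $H$. The behaviors $\mu^{(q)}$ avoid this. For a fixed $p$ in Theorem 2.2(i), or a fixed $\delta<c/2$ in Theorem 2.2(ii), the proof uses only finitely many moments. It therefore also applies to $\mu^{(q)}$ with $\Pi=\Pi_{\rm all}$ and $q$ large enough.

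**Remark 2.2 (On large state spaces and other algorithms).** The upper bounds in Theorem 2.3 depend on $N$ only through $\operatorname{pack}(\Pi,\cdot)$. For softmax policies with bounded features and bounded parameters, $D$ is at most the number of parameters. Theorem 2.1 also covers the traces of off-policy TD($\lambda$), LSTD($\lambda$) and GTD($\lambda$), since these are dominated by a multiple of $F_t$ with $i\equiv1$.

**Remark 2.3 (On computation).** Computing $\mu_t$ exactly involves $t+1$ posterior weights, which are shared by all targets. Appendix A.2 gives a variant in which the expected number of weights stays bounded.

## 3. Properties of Trace Iterates

### 3.1 The Basic Inequality

Let $U_t$ be the starting time of the epoch containing $t$, and put $W_t(u)=\mathbf P(U_t=u\mid\mathcal F_t)$ and $h_u=W_u(u)$. Define
$$Q_{u,t}=\int\prod_{j=u}^{t-1}\kappa(A_j\mid S_j)\,\nu(d\kappa),\qquad Z_{u,t}=\frac{\prod_{j=u}^{t-1}\pi(A_j\mid S_j)}{Q_{u,t}} .$$
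We have $Q_{u,t}>0$, because the smoothed policies have full support. Let $Q_{u,t}[a]$ be the same integral with an additional factor $\kappa(a\mid S_t)$.

Given $(S_t,A_t)$, the next state and the reward carry no information about the hidden draws. Bayes' rule therefore gives, for $u\le t$,
$$\mu_t(a)=\sum_{v\le t}W_t(v)\frac{Q_{v,t}[a]}{Q_{v,t}},\qquad W_{t+1}(u)=(1-\eta_{t-u})\,\frac{W_t(u)\,Q_{u,t+1}}{\mu_t(A_t)\,Q_{u,t}} . \tag{3.1}$$
The remaining mass is assigned to a new epoch:
$$h_0=1,\qquad h_{t+1}=1-\sum_{u\le t}W_{t+1}(u)=\mathbb E[\eta_{t-U_t}\mid\mathcal F_{t+1}]. \tag{3.2}$$

**Lemma 3.1.** *Let $p>1$ and $B_p=\min\{\sup_k\eta_k^{1-p},\ \sum_k\sigma_k\eta_k^{1-p}\}$. Then $\sup_u\mathbb E[h_u^{1-p}]\le B_p$. Moreover, for any numbers $v_k\ge0$, the process $X_t=\sum_{u\le t}v_{t-u}\gamma_{u,t}\rho_{u,t}$ satisfies*
$$\sup_t\mathbb E[X_t^p]\le B_p\sum_{k\ge0}v_k^p\,\sigma_k^{1-p}\max_s\mathbb E^\pi_s\big[\gamma_{0,k}^p\,Z_{0,k}^{p-1}\big].$$

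*Proof.* By (3.2) and convexity, $\mathbb E[h_{t+1}^{1-p}]\le\mathbb E[\eta_{t-U_t}^{1-p}]$. The event $t-U_t=k$ requires an epoch to start at $t-k$ and to last more than $k$ steps, so its probability is at most $\sigma_k$. This proves the first claim, since also $h_0^{1-p}=1\le B_p$.

Iterating (3.1) gives $W_t(u)=h_u\sigma_{t-u}Q_{u,t}/\prod_{j=u}^{t-1}\mu_j(A_j)$. Equivalently,
$$\rho_{u,t}=W_t(u)\,\frac{Z_{u,t}}{h_u\sigma_{t-u}} . \tag{3.3}$$
Hence $X_t$ is an average with respect to the probability vector $W_t$. By Jensen's inequality and a second use of (3.3),
$$X_t^p\le\sum_{u\le t}W_t(u)\Big(\frac{v_{t-u}\gamma_{u,t}Z_{u,t}}{h_u\sigma_{t-u}}\Big)^p=\sum_{u\le t}v_{t-u}^p\,\sigma_{t-u}^{1-p}\,h_u^{1-p}\;\rho_{u,t}\,\gamma_{u,t}^pZ_{u,t}^{p-1}.$$
Here $h_u$ is $\mathcal F_u$-measurable, and $\gamma_{u,t}^pZ_{u,t}^{p-1}$ is a function of $(S_u,A_u,\dots,S_t)$. Apply (2.1) to each term, and then the first claim. ∎

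The next lemma, proved in Appendix A.1, says that $\nu$ approximates every target well.

**Lemma 3.2.** *There are numbers $z_k\le(k+1)^{D/2+o(1)}$, depending only on $\Pi$, such that for every $r>0$, every model and every $\pi\in\Pi$,*
$$\max_s\mathbb E_s^\pi[Z_{0,k}^r]\le K z_k^r\qquad\text{for all }k\ge0 .$$
*The constant $K$ depends only on $r$, $\varepsilon$ and $|\mathcal A|$.*

### 3.2 Bounds on the Moments

**Proposition 3.1.** *Let the behavior be $\mu^*$. Suppose $p>1$ and $x\ge1$ satisfy $x^{2p}\operatorname{spr}(P_\pi\Gamma)<1$. Then $\sum_{u\le t}(t-u+1)x^{t-u}\gamma_{u,t}\rho_{u,t}$ is bounded in $L^p$, uniformly in $t$.*

*Proof.* For $\sigma_k=e^{-\sqrt k}$ we have $1/\eta_k=O(\sqrt{k+1})$, so $B_p<\infty$. Since $\gamma_{0,k}\le1$, the Cauchy–Schwarz inequality and Lemma 3.2 give
$$\mathbb E^\pi_s\big[\gamma_{0,k}^pZ_{0,k}^{p-1}\big]\le K z_k^{p-1}\,\mathbb E^\pi_s[\gamma_{0,k}]^{1/2}\le Kz_k^{p-1}\|(P_\pi\Gamma)^k\|^{1/2}.$$
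The series in Lemma 3.1 is thus at most
$$K\sum_k(k+1)^pz_k^{p-1}e^{(p-1)\sqrt k}\,x^{pk}\|(P_\pi\Gamma)^k\|^{1/2},$$
which converges by the root test. ∎

**Proof of Theorem 2.1.** Unrolling (2.2) gives
$$\|e_t\|+|F_t|\le K\sum_{u\le t}(t-u+1)\,\gamma_{u,t}\,|\rho_{u,t}| . \tag{3.4}$$
Apply Proposition 3.1 with $x=1$. ∎

**Proof of the upper bounds in Theorem 2.3.** For constant $\gamma$ and $i\equiv1$, Lemmas 3.1 and 3.2 yield
$$V_p(\mu,\gamma)\le KB_p\sum_k\gamma^{pk}(z_k/\sigma_k)^{p-1}.$$
We use the fact that $\sum_k\gamma^k(k+1)^r=O(H^{r+1})$ for $r\ge0$.

For (i), take $\sigma_k=\gamma^k$. Then $\eta_k=1/H$, so $B_p\le H^{p-1}$. The series equals $\sum_k\gamma^kz_k^{p-1}\le H^{1+(p-1)D/2+o(1)}$.

For (ii), take $\mu^{(q)}$. Then $\eta_k\ge1/(k+2)$, so for $p\le q$,
$$B_p\le\sum_k(k+2)^{p-1}(k+1)^{-q}\log^{-2}(k+e)<\infty.$$
The series is finite for every $\gamma<1$, and it is at most $H^{1+(p-1)(D/2+q)+o(1)}$. Finally, $1+(p-1)q=p+(p-1)(q-1)$. ∎

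## 4. Lower Bounds for Arbitrary Behavior Policies

The lower bound comes from a conflict between two demands. To serve one target at a long horizon, the behavior must often imitate it for a long time. To serve another target at shorter horizons, it must be ready to switch to that target at any time.

### 4.1 Two Lemmas

Throughout this section, the state moves from $s$ to $s+1$ modulo $N$ whatever the action, and all rewards are zero. The *window* $(u,L)$ consists of the $NL$ steps beginning at time $u$, so it visits each state $L$ times. Let $\hat\pi_{u,L}$ be the policy formed by the empirical action frequencies in this window. Write $\mathbf P^\pi$ for probabilities computed when the actions are drawn from $\pi$.

For $y>0$ we have $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$, and we always have $(\sqrt x-\sqrt y)^2\le|x-y|$. The inequalities of Chebyshev and Hoeffding therefore give, respectively,
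$$\mathbf P^\pi\big(\operatorname{dist}(\hat\pi_{u,L},\pi)\ge\delta/2\big)\le\frac{4N|\mathcal A|}{L\delta^2}, \tag{4.1}$$
$$\mathbf P^\pi\big(\operatorname{dist}(\hat\pi_{u,L},\pi)\ge\delta/2\big)\le2N|\mathcal A|\,e^{-L\delta^4/8}. \tag{4.2}$$
Put $\delta_L=4\sqrt{N|\mathcal A|/L}$, so that the right side of (4.1) is $1/4$ when $\delta=\delta_L$.

**Lemma 4.1.** *Let $u\ge L\ge2$ be integers, let $\gamma=1-1/L$, and let $\Pi'\subset\Pi$ be nonempty. Let $E$ be an event determined by the actions in the window $(u,L)$, with $\mathbf P^\pi(E)\ge3/4$ for all $\pi\in\Pi'$. Then, for any behavior, some $\pi\in\Pi'$ has*
$$\mathbb E[F_{u+NL}^p]\ge(4^{-N-1}L)^p\Big(\frac{\operatorname{pack}(\Pi',\delta_L)}{\mathbf P(E)}\Big)^{p-1}.$$

*Proof.* Let $\pi$ range over a $\delta_L$-separated subset of $\Pi'$ of maximum size. The events
$$E_\pi=E\cap\{\operatorname{dist}(\hat\pi_{u,L},\pi)<\delta_L/2\}$$
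are disjoint, so one of them has $\mathbf P(E_\pi)\le\mathbf P(E)/\operatorname{pack}(\Pi',\delta_L)$. Take that $\pi$ as the target. By (4.1), $\mathbf P^\pi(E_\pi)\ge1/2$.

Let $t=u+NL$. We have $F_t\ge\gamma^{NL}\rho_{u,t}F_u$ and $\gamma^{NL}\ge4^{-N}$. By (2.1), $\mathbb E[F_u]=\sum_{k\le u}\gamma^k\ge L/2$. Using (2.1) again, and then Hölder's inequality,
$$4^{-N-1}L\le\mathbb E[F_t\mathbb 1_{E_\pi}]\le\|F_t\|_p\,\mathbf P(E_\pi)^{1-1/p}.$$
Rearranging proves the lemma. ∎

The next lemma shows that a behavior which serves a target $\pi_0$ cannot go long without resembling it.

**Lemma 4.2.** *Consider $m$ consecutive windows. For $0\le j<m$, let $E_j$ be an event determined by the actions in window $j$, with $\mathbf P^{\pi_0}(E_j)\ge1/2$. Suppose that over each window, the product of the ratios for the target $\pi_0\in\Pi$ has $L^q$ norm at most $B$. Then*
$$\mathbf P(\text{none of }E_0,\dots,E_{m-1}\text{ occurs})\le(2B)^q\Big(\frac{q-1}m\Big)^{q-1}.$$

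*Proof.* Let $O_j$ be the event that none of $E_0,\dots,E_{j-1}$ occurs, and let $x_j=\mathbf P(O_j)$. We may assume $x_m>0$. Let $\varrho_j$ be the product of the ratios over window $j$. The event $O_j$ is known when that window begins, so (2.1) and Hölder's inequality give
$$x_j/2\le\mathbb E[\varrho_j\mathbb 1_{O_j\cap E_j}]\le B\,(x_j-x_{j+1})^{1-1/q}.$$
With $r=1/(q-1)$, this reads $x_j-x_{j+1}\ge\big(x_j/(2B)\big)^{1+r}$. By the convexity of $x\mapsto x^{-r}$,
$$x_{j+1}^{-r}-x_j^{-r}\ge r\,x_j^{-1-r}(x_j-x_{j+1})\ge r(2B)^{-1-r}.$$
Summing over $j$ gives $x_m^{-r}\ge mr(2B)^{-1-r}$, which is the claim. ∎

### 4.2 Proof of the Lower Bounds in Theorem 2.3

Packing numbers are monotone in $\delta$, and $\delta_{L+1}/\delta_L\to1$. Hence every class $\Pi'$ of dimension $D$ satisfies
$$\limsup_{L\to\infty}\frac{\log\operatorname{pack}(\Pi',\delta_L)}{\log L}=\frac D2 . \tag{4.3}$$

**Part (i).** Apply Lemma 4.1 with $\Pi'=\Pi$ and $E$ the sure event. Since $H=L$, the bound follows from (4.3).

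**Part (ii).** Choose two distinct policies in $\Pi$, and let $2\tau$ be their distance. Every policy is at distance at least $\tau$ from one of them. The dimension of a union of two sets is the larger of their dimensions. So for one of the two policies, say $\pi_0$, the nonempty class
$$\Pi'=\{\pi\in\Pi:\operatorname{dist}(\pi,\pi_0)\ge\tau\}$$
has dimension $D$.

For large $L$, put $l=\lceil8\tau^{-4}\log(8N|\mathcal A|L)\rceil$ and $m=\lfloor L/l\rfloor$. Fix $u\ge L$. The window $(u,L)$ contains the $m$ consecutive windows $(u+jNl,\,l)$, $0\le j<m$. Define
$$E_j=\{\operatorname{dist}(\hat\pi_{u+jNl,\,l},\pi_0)<\tau/2\},\qquad E=\{\text{none of the }E_j\text{ occurs}\}.$$
By (4.2), $\mathbf P^{\pi_0}(E_j)\ge1-1/(4L)$. By (4.2) and the triangle inequality, $\mathbf P^\pi(E_j)\le1/(4L)$ for $\pi\in\Pi'$. Thus $\mathbf P^\pi(E)\ge3/4$ for all $\pi\in\Pi'$.

Now fix $\beta\in(0,1)$. The follow-on trace for the target $\pi_0$ and the discount $\beta$ is at least $\beta^{Nl}$ times the product of the last $Nl$ ratios. Lemma 4.2 therefore applies with
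$$B=\beta^{-Nl}\,V_q(\mu,\beta)^{1/q},$$
which is finite because $\mu$ is $q$-universal. Given $\delta>0$, since $l=O(\log L)$, we can fix $\beta$ so close to $1$ that $B^q=O(L^\delta)$. Also $m=L^{1-o(1)}$. Hence
$$\mathbf P(E)\le L^{-(q-1)+\delta+o(1)}.$$
Lemma 4.1 and (4.3) now bound the exponent below by $p+(p-1)(D/2+q-1-\delta)$. Let $\delta\downarrow0$. Since $u\ge L$ was arbitrary, the bound is not an effect of the initial transient.

**Part (iii).** With finite memory, the state, action and internal state form a finite homogeneous Markov chain. Such a chain enters a recurrent class in a time with an exponential tail. Within that class, its empirical frequencies concentrate exponentially around their limits. With $\tau$ as above, there is therefore $\xi>0$ such that
$$\mathbf P\big(\operatorname{dist}(\hat\pi_{0,L},\hat\pi_{NL,L})\ge\tau/2\big)\le Ke^{-\xi L}.$$
For each $L$, one of the two policies chosen in part (ii), call it $\pi$, satisfies $\mathbf P(\operatorname{dist}(\hat\pi_{0,L},\pi)\ge\tau)\ge1/2$. Take it as the target, and let
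$$E=\{\operatorname{dist}(\hat\pi_{0,L},\pi)\ge\tau,\ \operatorname{dist}(\hat\pi_{NL,L},\pi)<\tau/2\}.$$
Then $\mathbf P(E)\le Ke^{-\xi L}$. On the other hand, (2.1) and (4.2) give $\mathbb E[\rho_{NL,2NL}\mathbb 1_E]\ge1/4$ for large $L$. By Hölder's inequality,
$$V_q(\mu,\gamma)\ge4^{-q}\gamma^{qNL}(e^{\xi L}/K)^{q-1}.$$
The right side tends to infinity with $L$ as soon as $\gamma^{qN}>e^{-\xi(q-1)}$. ∎

## 5. Convergence Analysis of ELSTD($\lambda$) and ETD($\lambda$)

In this section the behavior is $\mu^*$ and Assumption 2.1 holds. The ratios depend on the entire past, so the Markov chain analysis of Yu (2015) does not apply. We use an explicit martingale decomposition, in the spirit of the Poisson equation method (Benveniste et al., 1990). It reduces the problem to the state frequencies, which the following lemma controls. Its proof is in Appendix B.

**Lemma 5.1.** *There is a positive probability vector $d$ such that, for each $p\ge2$,*
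$$\Big\|\sum_{k=t}^{t+L-1}\big(\mathbb 1\{S_k=s\}-d(s)\big)\Big\|_p\le K\sqrt L\qquad\text{for all }s,t,L .$$
*As $\varepsilon\to0$, the vector $d$ tends to the stationary distribution of $\pi^o$.*

### 5.1 Averaging Uniformly over the Targets

Put $T_{t,L}(\pi)=\sum_{k=t}^{t+L-1}\big(Y_k-(C_\pi,b_\pi)\big)$.

**Proposition 5.1.** *For every compact set $\Pi_0$ of terminating policies and every $p\ge2$,*
$$\Big\|\sup_{\pi\in\Pi_0}\|T_{t,L}(\pi)\|\Big\|_p\le K\sqrt L\qquad\text{for all }t,L .$$

*Proof.* We extend $T_{t,L}$ to complex $\pi$, bound it at each point, and then use Cauchy's formula.

**Step 1: complex targets.** Fix $\pi_0\in\Pi_0$. Let $\mathbb D_\delta$ be the polydisc of complex arrays $\pi$ with $|\pi(a\mid s)-\pi_0(a\mid s)|\le\delta$ for all $s,a$. The formulas for $\rho_t,F_t,e_t,Y_t,P_\pi$ and $r_\pi$ are polynomial in $\pi$, so they make sense on $\mathbb D_\delta$.

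Put $x=1+|\mathcal A|\delta$ and $\tilde\pi=(\pi_0+\delta)/x$. Then $\tilde\pi$ is a stationary policy, and $|\pi|\le x\tilde\pi$ entrywise on $\mathbb D_\delta$. By the continuity of the spectral radius, we can fix $\delta>0$ with $x^{6p}\operatorname{spr}(P_{\tilde\pi}\Gamma)<1$. The inverses in (2.4) are then holomorphic on a neighborhood of $\mathbb D_\delta$.

By (3.4) and Proposition 3.1 for $\tilde\pi$, the traces $e_t$ and $F_t$ are bounded in $L^{3p}$. By (3.1),
$$\mu_t(a)\ge h_t\int\kappa(a\mid S_t)\,\nu(d\kappa)\ge h_t/K,$$
so Lemma 3.1 shows that $\rho_t$ is bounded in $L^{3p}$. By Hölder's inequality, $Y_t$ is bounded in $L^p$. All these bounds are uniform in $t$ and in $\pi\in\mathbb D_\delta$.

**Step 2: a martingale decomposition.** Let $w(s)$ be row $s$ of
$$(I-P_\pi\Gamma\Lambda)^{-1}\big((P_\pi\Gamma-I)\Phi,\ r_\pi\big).$$
Define matrix-valued functions of the state by
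$$z(s)=\phi(s)w(s),\qquad y=(I-P_\pi\Gamma)^{-1}(I-\Lambda)z,\qquad f(s)=i(s)\big(\lambda(s)z(s)+y(s)\big),$$
where the $N\times N$ matrices act on the state index. Put
$$\Psi_t=e_tw(S_t)+F_t\big(y(S_t)-(1-\lambda_t)z(S_t)\big).$$
Substituting (2.2) gives
$$\Psi_{t+1}=\rho_t\gamma_{t+1}\big(\lambda_{t+1}e_tw(S_{t+1})+F_ty(S_{t+1})\big)+f(S_{t+1}).$$
The equations defining $w$ and $y$ then yield $\mathbb E[Y_t+\Psi_{t+1}-f(S_{t+1})\mid\mathcal F_t]=\Psi_t$. Hence
$$Y_t=\Delta_{t+1}+\Psi_t-\Psi_{t+1}+f(S_{t+1}), \tag{5.1}$$
where $\{\Delta_t\}$ is a martingale difference sequence. By Step 1, $\Delta_t$ and $\Psi_t$ are uniformly bounded in $L^p$.

The identity
$$\Lambda+(I-P_\pi\Gamma)^{-1}(I-\Lambda)=(I-P_\pi\Gamma)^{-1}(I-P_\pi\Gamma\Lambda)$$
shows that $\sum_sd(s)f(s)=\sum_s\bar m(s)z(s)=(C_\pi,b_\pi)$. Now sum (5.1) over $L$ steps. Burkholder's inequality bounds the martingale sum, the terms $\Psi_t$ telescope, and Lemma 5.1 handles the last term. This gives $\|T_{t,L}(\pi)\|_p\le K\sqrt L$, uniformly over $\pi\in\mathbb D_\delta$.

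**Step 3: the supremum.** On each sample path, $T_{t,L}$ is holomorphic in $\pi$. By Cauchy's formula, the supremum of $\|T_{t,L}\|$ over $\mathbb D_{\delta/2}$ is at most $2^{N|\mathcal A|}$ times its average over the torus on which all $|\pi(a\mid s)-\pi_0(a\mid s)|$ equal $\delta$. By Minkowski's inequality, this supremum has $L^p$ norm at most $K\sqrt L$. Finitely many such polydiscs cover $\Pi_0$. ∎

### 5.2 Convergence of ETD($\lambda$)

The remaining step is deterministic. It is a blocking argument of a standard kind (cf. Kouritzin, 1996), proved in Appendix B.

**Lemma 5.2.** *Suppose $x^\top Cx\le-\zeta\|x\|^2$ for all $x$, with $\zeta>0$. Let $\alpha_t=a(t+1)^{-c}$ with $a>0$, where $0<c<1$, or $c=1$ and $a\zeta>1/2$. Let $0<\beta<c/4$, and suppose that for all $1\le L\le t$,*
$$\Big\|\sum_{k=t}^{t+L-1}(G_k-C)\Big\|+\Big\|\sum_{k=t}^{t+L-1}\xi_k\Big\|\le Kt^\beta\sqrt L .$$
*Then every solution of $x_{t+1}=x_t+\alpha_t(G_tx_t+\xi_t)$ satisfies $x_t=O(t^{2\beta-c/2})$.*

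**Proof of Theorem 2.2.** Part (i) is Proposition 5.1 for the sum starting at time $0$.

For part (ii), fix $\Pi_0$ and $\beta>0$, and take $p>\max\{2,2/\beta\}$. By Markov's inequality,
$$\sum_{t\ge1}\sum_{L\le t}\mathbf P\Big(\sup_{\pi\in\Pi_0}\|T_{t,L}(\pi)\|>t^\beta\sqrt L\Big)\le K\sum_{t\ge1}t^{1-\beta p}<\infty .$$
By the Borel–Cantelli lemma, almost surely there is a finite $K$ such that $\sup_{\Pi_0}\|T_{t,L}\|\le Kt^\beta\sqrt L$ for all $1\le L\le t$.

The terminating policies form a relatively open subset of $\Pi_{\rm all}$, and hence a countable union of compact sets. Intersect the events just obtained over these compact sets and over all rational $\beta>0$. On the intersection, apply Lemma 5.2 with $x_t=\theta_t-\theta^*_\pi$, with $\beta$ sufficiently small, and with
$$\xi_t=G_t\theta_\pi^*+g_t=(G_t-C_\pi)\theta^*_\pi+(g_t-b_\pi).$$
This gives the stated rate for every admissible $\pi,a,c$ and $\theta_0$. ∎

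## References

Adams, R. P. and MacKay, D. J. C. Bayesian online changepoint detection. arXiv:0710.3742, 2007.

Adamskiy, D., Koolen, W. M., Chernov, A., and Vovk, V. A closer look at adaptive regret. *JMLR*, 17, 2016.

Benveniste, A., Métivier, M., and Priouret, P. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

Dabney, W., Ostrovski, G., and Barreto, A. Temporally-extended $\epsilon$-greedy exploration. *ICLR*, 2021.

Guan, Z., Xu, T., and Liang, Y. PER-ETD: A polynomially efficient emphatic temporal difference learning method. *ICLR*, 2022.

Hallak, A., Tamar, A., Munos, R., and Mannor, S. Generalized emphatic temporal difference learning: Bias-variance analysis. *AAAI*, 2016.

Hanna, J. P., Thomas, P. S., Stone, P., and Niekum, S. Data-efficient policy evaluation through behavior policy search. *ICML*, 2017.

Herbster, M. and Warmuth, M. K. Tracking the best expert. *Machine Learning*, 32, 1998.

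Jain, A., Hanna, J. P., and Precup, D. Adaptive exploration for data-efficient general value function evaluations. arXiv:2405.07838, 2024.

Kouritzin, M. A. On the convergence of linear stochastic approximation procedures. *IEEE Trans. Inform. Theory*, 42, 1996.

Krichevsky, R. E. and Trofimov, V. K. The performance of universal encoding. *IEEE Trans. Inform. Theory*, 27, 1981.

Liu, S. D., Chen, C., and Zhang, S. Efficient multi-policy evaluation for reinforcement learning. *AAAI*, 2025a. arXiv:2408.08706.

Liu, S. D., Chen, S., and Zhang, S. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *JMLR*, 26, 2025b.

Peshkin, L. and Mukherjee, S. Bounds on sample size for policy evaluation in Markov environments. *COLT*, 2001. arXiv:cs/0105027.

Rissanen, J. Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory*, 30, 1984.

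Sutton, R. S., Mahmood, A. R., and White, M. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 17, 2016.

Sutton, R. S., Modayil, J., Delp, M., Degris, T., Pilarski, P. M., White, A., and Precup, D. Horde: A scalable real-time architecture for learning knowledge from unsupervised sensorimotor interaction. *AAMAS*, 2011.

Veach, E. and Guibas, L. J. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.

Willems, F. M. J. Coding for a binary independent piecewise-identically-distributed source. *IEEE Trans. Inform. Theory*, 42, 1996.

Yu, H. On convergence of emphatic temporal-difference learning. *COLT*, 2015. Numbering follows arXiv:1506.02582v3.

Yu, H. Weak convergence properties of constrained emphatic temporal-difference learning with constant and slowly diminishing stepsize. *JMLR*, 17, 2016.

Yu, H., Mahmood, A. R., and Sutton, R. S. On generalized Bellman equations and temporal-difference learning. *JMLR*, 19, 2018.

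Zhang, S. and Whiteson, S. Truncated emphatic temporal difference methods for prediction and control. *JMLR*, 23, 2022.

## Appendix A. Details for Section 3

### A.1 Proof of Lemma 3.2

Given $k$, let $j\ge0$ be the least integer with $4^j\ge k+1$. Put $\delta=2^{-j}$ and
$$z_k=(j+1)(j+2)\operatorname{pack}(\Pi,\delta).$$
By the definition of $D$, we have $z_k\le(k+1)^{D/2+o(1)}$.

A separated set of maximum size is a net. So one of the policies $\kappa$ chosen at level $j$ has $\operatorname{dist}(\pi,\kappa)\le\delta$. Its smoothed version has mass at least $\varepsilon/z_k$ under $\nu$, and therefore
$$Z_{0,k}\le\frac{z_k}\varepsilon\prod_{t<k}\frac{\pi(A_t\mid S_t)}{\tilde\kappa(A_t\mid S_t)} . \tag{A.1}$$

Fix a state and omit it from the notation. Write $\tilde\kappa(a)=(\sqrt{\kappa(a)}+\delta)^2/J$. The triangle inequality gives $1\le\sqrt J\le1+\delta\sqrt{|\mathcal A|}$. Put $x_a=\pi(a)/\tilde\kappa(a)$. Then $x_a\le J\le(1+\sqrt{|\mathcal A|})^2$, and
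$$\big|\sqrt{\pi(a)}-\sqrt{\tilde\kappa(a)}\big|\le2\delta+\sqrt{\tilde\kappa(a)}\,(\sqrt J-1)\le\big(2+\sqrt{|\mathcal A|}\big)\delta .$$
It follows that
$$\sum_a\tilde\kappa(a)(x_a-1)^2=\sum_a\big(\sqrt{\pi(a)}-\sqrt{\tilde\kappa(a)}\big)^2(1+\sqrt{x_a})^2\le K\delta^2 .$$
On a bounded interval of $[0,\infty)$ we have $x^{r+1}\le1+(r+1)(x-1)+K(x-1)^2$. Since $\sum_a\tilde\kappa(a)(x_a-1)=0$, we obtain
$$\sum_a\pi(a)x_a^r=\sum_a\tilde\kappa(a)x_a^{r+1}\le1+K\delta^2 .$$
By successive conditioning, the $r$-th power of the product in (A.1) has expectation at most $(1+K\delta^2)^k\le e^K$ under $\pi$. ∎

### A.2 Related Result: Bounded Expected Cost

Apart from the mass it gives to $\pi^o$, the proofs use $\nu$ only through Lemma 3.2 and through its having positive mass on policies of full support. For $\Pi_{\rm all}$, the nets may therefore be replaced by independent Dirichlet$(\frac12,\dots,\frac12)$ priors at the states. This prior satisfies $Z_{0,k}\le K(k+1)^{N(|\mathcal A|-1)/2}$ on every path (Krichevsky and Trofimov, 1981). Its predictive probabilities are smoothed action counts, so the cost of one step of (3.1) is proportional to the number of nonzero weights $W_t(u)$.

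To keep this number small, disclose the end of each epoch independently with probability $1/2$. Let $J_t=1$ if an epoch ends with step $t$ and this is disclosed, and $J_t=0$ otherwise. Include $J_t$ in $\mathcal F_{t+1}$. Regard $(A_t,J_t)$ as the action, with every target choosing $J_t=0$. The ratio becomes
$$\rho_t=\frac{\pi(A_t\mid S_t)\,\mathbb 1\{J_t=0\}}{\mu_t(A_t,0)},\qquad\mu_t(a,0)=\mathbf P(A_t=a,\ J_t=0\mid\mathcal F_t).$$

**Proposition A.1.** *Theorems 2.1 and 2.2 and the upper bounds of Theorem 2.3 hold for this variant. For $\sigma_k=e^{-\sqrt k}$, the expected number of nonzero weights $W_t(u)$ is bounded in $t$.*

*Proof.* Identity (2.1) is unchanged. Identity (3.3) follows from Bayes' rule as before if $J_u=\dots=J_{t-1}=0$, and otherwise both of its sides vanish. Whatever the value of $J_t$,
$$h_{t+1}\ge\tfrac12\,\mathbb E[\eta_{t-U_t}\mid\mathcal F_t,A_t].$$
So Lemma 3.1 holds with $2^{p-1}B_p$ in place of $B_p$. We also have $\mu_t(a,0)\ge h_t/K$, and the law of the states is unchanged. The remaining proofs therefore apply as written.

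The weights vanish for all $u$ before the latest disclosed restart. The gaps between disclosed restarts are independent geometric sums of epoch lengths, so they have finite second moments. The time since the latest one equals $k$ with probability at most $\mathbf P(\text{gap}>k)$. Its mean is therefore bounded. ∎

## Appendix B. Proofs for Section 5

**Proof of Lemma 5.1.** Let $t_j$ and $\ell_j$ be the starting time and the length of epoch $j$. The states $X_j=S_{t_j}$ form a finite Markov chain. It is irreducible, because with positive probability an epoch consists of a single step of $\pi^o$.

Let $d(s)$ be the expected number of visits to $s$ in an epoch started from the stationary law of $\{X_j\}$, divided by $\mathbb E[\ell]$. This defines a positive probability vector. The transition matrix of $\{X_j\}$ and the expected visit counts from each starting state are affine in $\varepsilon$, and the chain is still irreducible at $\varepsilon=0$. So $d$ is continuous at $\varepsilon=0$, where it equals the stationary distribution of $\pi^o$.

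Fix $s$, and let $O_j$ be the sum of $\mathbb 1\{S_k=s\}-d(s)$ over epoch $j$. Its stationary mean is zero. The Poisson equation for $\{X_j\}$ thus provides a function $\chi$ such that
$$O_j'=O_j+\chi(X_{j+1})-\chi(X_j)$$
has mean zero given $X_j$ and all earlier epochs, including their hidden draws. Moreover $|O'_j|\le\ell_j+K$, and $\ell_j$ is independent of this conditioning.

Let $j(t)=\min\{j:t_j\ge t\}$, which is a stopping time for the epochs. The sum
$$\sum_{r=0}^{L-1}O'_{j(t)+r}\,\mathbb 1\{t_{j(t)+r}<t+L\}$$
is a martingale sum with $L$ terms, each of $L^p$ norm at most $\|\ell\|_p+K$. By Burkholder's inequality, its $L^p$ norm is at most $K\sqrt L$. It differs from the sum in the lemma by at most
$$K+(t_{j(t)}-t)+(t_{j(t+L)}-t-L).$$
A union bound over the starting time of the epoch in progress gives $\mathbf P(t_{j(t)}-t>r)\le\sum_{k>r}\sigma_k$ for every $t$. So the last two terms are bounded in $L^p$. ∎

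**Proof of Lemma 5.2.** For large $t$, consider the block of $L=\lceil t^{c-2\beta}\rceil$ steps starting at $t$. Let $\bar\alpha$ be the sum of its stepsizes, and put $\omega_t=t^{2\beta-c/2}$. Then $\bar\alpha\sim aLt^{-c}\sim at^{-2\beta}$ and $\omega_t\to0$.

By summation by parts, all partial sums of $\alpha_k(G_k-C)$ and of $\alpha_k\xi_k$ from the start of the block are
$$O(\alpha_tt^\beta\sqrt L)=O(\bar\alpha\omega_t).$$
The hypothesis for sums of length one gives $\|G_k\|=O(k^\beta)$. So the sum of $\alpha_k\|G_k\|$ over the block is $O(t^{-\beta})$. For $t\le k\le t+L$,
$$x_k-x_t=\sum_{j=t}^{k-1}\alpha_j(G_jx_t+\xi_j)+\sum_{j=t}^{k-1}\alpha_jG_j(x_j-x_t). \tag{B.1}$$
Take the maximum norm over $k$, and absorb the second sum into the left side. This gives
$$\max_{t\le k\le t+L}\|x_k-x_t\|=O(\bar\alpha)\,(\|x_t\|+\omega_t). \tag{B.2}$$
Substituting (B.2) back into (B.1) at $k=t+L$ yields
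$$\|x_{t+L}-(I+\bar\alpha C)x_t\|\le o(\bar\alpha)\|x_t\|+O(\bar\alpha\omega_t).$$
We also have
$$\|I+\bar\alpha C\|\le1-\zeta\bar\alpha+O(\bar\alpha^2),\qquad\frac{\omega_t}{\omega_{t+L}}\le1+\frac L{2t}=1+(1+o(1))\frac{\bar\alpha\,t^{c-1}}{2a}.$$
Under either stepsize condition, there are therefore constants $\zeta'>0$ and $K'$ such that, for all large $t$,
$$\frac{\|x_{t+L}\|}{\omega_{t+L}}\le(1-\zeta'\bar\alpha)\frac{\|x_t\|}{\omega_t}+K'\bar\alpha\le\max\Big\{\frac{\|x_t\|}{\omega_t},\ \frac{K'}{\zeta'}\Big\}.$$
Thus $\|x_t\|/\omega_t$ is bounded along the endpoints of successive blocks. By (B.2), it is bounded within the blocks as well. ∎
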